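# A Short Proof of El Agizy's Network Theorem for Dynamic Inventory Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Agizy showed that a single-product, finite-horizon inventory problem with finitely many demand outcomes reduces to a smaller linear program with upper-bounded variables, and that this program is a network flow problem. Integer demands and initial stock therefore admit an integer optimal policy. We give a short, self-contained proof. The reduction is exact because the smaller program lies between the inventory problem and a relaxation with the same optimal value. The network is drawn directly, with the orders forming a spanning tree. Costs are linear and nonnegative and, when back orders are excluded, postponing an emergency purchase by one period must not make it dearer. Demands may be correlated and costs may depend on demand.

## Introduction

This paper gives a simpler proof of the main result of El Agizy [1]. That result has three parts: an exact reduction of a stochastic inventory problem to a smaller linear program, a network representation of the smaller program, and the existence of integer optimal policies for integer data.

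In the model, one item is ordered at the start of each of $k$ periods and arrives at once. The demand of the period is then observed. A surplus is carried forward, and a shortage is either covered by an emergency purchase or back-ordered. Expected total cost is to be minimized.

The proof in Ref. 1 starts from two propositions stated without proof. It derives monotonicity properties of optimal solutions and translates them into three conditions on a new set of variables. These conditions must then be recovered at every optimum of the reduced program. The network is reached by a sequence of row subtractions, whose effect is asserted in general and displayed for an example.

We replace these steps by two observations. First, a shortage and a surplus that occur together can be cancelled without raising the cost. Second, if the orders that follow alternative outcomes are placed end to end along a path, each remaining variable closes one cycle, and these cycles give exactly the equations of the reduced program.

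The next section treats the model without back orders and then the model with them. We obtain the reduced programs of Ref. 1 under cost assumptions implied by those made there. No result of that paper is used. The only outside fact needed is that a feasible linear program in nonnegative variables, with objective bounded below, has an optimal extreme point.

## Dynamic inventory model

### • *Stochastic program (without back orders)*

A *history* $n$ is a sequence of outcomes of the first $t$ periods, $0\le t\le k$, with probability $p_n>0$. The empty history is $\emptyset$. A history is *open* if $t<k$. An open history $n$ has finitely many one-period extensions $n1,\dots,nL$, numbered so that their demands in the added period satisfy

$$b_{n1}\le\cdots\le b_{nL}.$$

The number $L$, the demands and their conditional probabilities may all depend on $n$.

Let $x_n$ be the order placed after the open history $n$. Let $u_n$ and $v_n$ be the shortage and surplus at the end of the nonempty history $n$. The initial stock $v_\emptyset\ge0$ is given. Write $C_n$ and $A_n$ for $p_n$ times the expected unit costs of $x_n$ and $u_n$, given $n$. Along any history, the surplus equals the initial stock plus all purchases minus all demands. A linear holding cost can therefore be absorbed into $C$ and $A$, up to a constant, and as in Ref. 1 we suppose that this has been done. The problem is

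$$\min\ \sum_{n\text{ open}}C_nx_n+\sum_{n\ne\emptyset}A_nu_n \tag{1}$$

subject to

$$v_n+x_n=b_{nl}+v_{nl}-u_{nl},\qquad n\text{ open},\quad l=1,\dots,L, \tag{2}$$

to $x,u,v\ge0$, and to $u_nv_n=0$ for $n\ne\emptyset$.

Call a nonnegative solution of (2) a *plan*, and call it a *policy* if every $u_nv_n=0$. Program (1) thus minimizes over policies.

A unit of stock left after an open history $n$ can be replaced by an order, or by an emergency purchase in each outcome of the next period. The cheaper replacement costs

$$D_n=\min\Big(C_n,\ \sum_{l=1}^L A_{nl}\Big).$$

Put $D_n=0$ for histories of length $k$. We assume:

1. All $C_n\ge0$ and all $A_n\ge0$.
2. $A_n\ge D_n$ for every $n\neq\emptyset$.

We say that assumption 2 is *strict* if $A_n>D_n$ for every $n\ne\emptyset$.

When the unit ordering and shortage costs $c_t$ and $\alpha_t$ depend only on the period, the assumptions read $c_t,\alpha_t\ge0$ and, for $t<k$, $\alpha_t\ge\min(c_{t+1},\alpha_{t+1})$. These are the hypotheses of Proposition 2 of Ref. 1. The standing assumptions of that paper, $\alpha_t>c_t>0$ and $\alpha_t>c_{t+1}$, imply the strict form.

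**Proposition 1**

Under assumptions 1 and 2, every plan can be converted into a policy of no greater cost, which is integral if the plan is. If assumption 2 is strict and the plan is not a policy, the cost decreases.

**Proof**

Visit the nonempty histories in order of length. At $n$, subtract $\varepsilon=\min(u_n,v_n)$ from both $u_n$ and $v_n$. The equation containing $v_n-u_n$ is unaffected. If $n$ is open, its own $L$ equations lose $\varepsilon$ on the left. Restore them by adding $\varepsilon$ either to $x_n$ or to every $u_{nl}$, whichever is cheaper.

We again have a plan, and its cost has fallen by $\varepsilon(A_n-D_n)\ge0$. Now $u_nv_n=0$, and no later step changes $u_n$ or $v_n$. Each step preserves integrality, and some step has $\varepsilon>0$ unless we began with a policy. ∎

### • *Deterministic-equivalent linear program*

Fix an integer $b_0\le0$ that exceeds no demand; for nonnegative demands $b_0=0$ will do. For each open $n$ put $b_{n0}=b_0$ and $b_{n,L+1}=\infty$. Introduce variables

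$$0\le y_n(r)\le b_{nr}-b_{n,r-1},\qquad r=1,\dots,L+1, \tag{3}$$

write $Y_n=\sum_r y_n(r)$, and substitute

$$u_{nl}=b_{nl}-b_{n0}-\sum_{r\le l}y_n(r),\qquad v_{nl}=\sum_{r>l}y_n(r). \tag{4}$$

This is El Agizy's substitution, a form of the usual division of a piecewise linear cost into segments [2]. It is one-to-one, because the $u_{nl}$ determine $y_n(1),\dots,y_n(L)$, and $v_{nL}=y_n(L+1)$.

The right side of (2) becomes $b_{n0}+Y_n$ for every $l$, so the $L$ equations at $n$ collapse to one. We obtain the *reduced program*

$$\min\ \sum_{n\text{ open}}\Big\{C_nx_n+\sum_{l=1}^{L}A_{nl}\Big[b_{nl}-b_{n0}-\sum_{r\le l}y_n(r)\Big]\Big\} \tag{5}$$

subject to $x\ge0$, the bounds (3), and

$$\begin{aligned}
x_\emptyset+v_\emptyset-b_0&=Y_\emptyset,\\
x_{nl}-b_0&=Y_{nl}-\sum_{r>l}y_n(r),\qquad nl\text{ open}.
\end{aligned} \tag{6}$$

Apart from a constant in the objective, this is program (12) of Ref. 1, written for general histories. If there are $M$ open histories with $L$ extensions each, it has $M$ equations and $(L+2)M$ variables. Program (1) has $LM$ balance equations and $(2L+1)M$ variables.

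**Proposition 2**

Under assumptions 1 and 2, programs (1) and (5) attain the same minimum. With solutions identified by (4), every optimal policy is optimal for (5), and Proposition 1 converts every optimal solution of (5) into an optimal policy. If assumption 2 is strict, the two programs have exactly the same optimal solutions.

**Proof**

The objectives agree under (4). We claim that

$$\{\text{policies}\}\ \subseteq\ \{\text{feasible solutions of (5)}\}\ \subseteq\ \{\text{plans}\}. \tag{7}$$

The second inclusion holds because (3) makes both expressions in (4) nonnegative. For the first, take a policy and an open $n$. Let $s=v_n+x_n\ge b_{n0}$ and put

$$y_n(r)=\min(s,b_{nr})-\min(s,b_{n,r-1}).$$

These numbers satisfy (3). The sums in (4) telescope, giving $u_{nl}=b_{nl}-\min(s,b_{nl})$ and $v_{nl}=s-\min(s,b_{nl})$, which are the shortage and surplus of the policy. This proves (7).

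Policies exist (order nothing) and plans have nonnegative cost, so the linear program (5) has an optimal solution. By (7) any such solution is a plan. Proposition 1 converts it into a policy that costs no more and, by (7), is again feasible for (5). That policy is therefore optimal for both programs, and the minima agree. The conversion cannot have lowered the cost, so in the strict case the solution was already a policy. ∎

A *circulation* in a directed graph is an assignment of real flows to the arcs with inflow equal to outflow at every node.

**Proposition 3**

After each $x_n$ is shifted by a constant, program (5) is a minimum-cost circulation problem with $M+1$ nodes and one arc for each variable.

**Proof**

Draw an arc $x_\emptyset$ between two nodes. Then take the open histories $n$ in order of length and do the following.

- If the extensions of $n$ are open, start at the *tail* of $x_n$ and draw a directed path of arcs $x_{n1},\dots,x_{nL}$ through $L$ new nodes. For $r=1,\dots,L+1$, draw the arc $y_n(r)$ from the *head* of $x_n$ to the node $r-1$ steps along this path.
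- Otherwise, draw every $y_n(r)$ from the head of $x_n$ to its tail.

Each $x$-arc ends at a new node, so the $x$-arcs form a spanning tree. The arc $y_n(r)$ closes one cycle with this tree. The cycle runs forward through $x_n$ and $y_n(r)$, and returns backward through the arcs $x_{nl}$ with $l<r$, if there are any.

Given any values $y$, send the amount $y_n(r)$ around the cycle of each arc $y_n(r)$. Then $x_\emptyset$ carries $Y_\emptyset$, and $x_{nl}$ carries $Y_{nl}-\sum_{r>l}y_n(r)$. These are the right sides of (6). No other circulation has the same values $y$, since the difference of two would be a circulation on a tree, and hence zero.

Thus (6) says exactly that its left sides, placed on the $x$-arcs, form a circulation together with $y$. The remaining constraints are bounds on single arcs, and the objective is linear in the flows up to a constant. ∎

**Proposition 4**

Under assumptions 1 and 2, if the demands and the initial stock are integers, there is an integral optimal policy.

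**Proof**

Take an optimal extreme point of (5) and consider its circulation. No node can meet exactly one arc with nonintegral flow, so if such arcs exist they contain a cycle. All finite arc bounds are integers. A small amount could therefore be sent around that cycle in either direction, which is impossible at an extreme point. Hence $x$ and $y$ are integral, and so is the plan given by (4). Propositions 1 and 2 convert it into an integral optimal policy. ∎

The devices used here are classical. Proposition 1 is an exchange argument, and Proposition 4 repeats the usual proof of integrality for flows. Matrices that record the cycles closed with a directed spanning tree are Tutte's network matrices [3, 4]. Placing siblings along a path resembles the standard encoding of a tree as a binary tree [5]. Our contribution is the use of the inclusions (7) and the explicit spanning tree for (6).

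Among related results, Ref. 1 reports an unpublished transformation by Veinott of the unreduced program to transportation form. Chen, Dawande and Janakiraman [6] prove integrality for several stochastic inventory models, both by total unimodularity and by piecewise linearity with integer breakpoints. Sun, Shylo and Schaefer [7] give sufficient conditions for multistage stochastic programs to be totally unimodular. Neither integrality nor total unimodularity by itself supplies the reduction in size or the network.

### • *Stochastic program (back orders allowed)*

With back orders, the left side of (2) becomes $v_n-u_n+x_n$. The initial net stock $w=v_\emptyset-u_\emptyset$ is given and may have either sign. Holding costs can again be absorbed into $C$ and $A$, and plans and policies are defined as before.

Let $S_n$ be $w$ plus all orders along $n$, including $x_n$. Let $B_{nl}$ be the total demand along $nl$. Summing the balance equations along each history gives the equivalent system

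$$S_n=B_{nl}+v_{nl}-u_{nl}. \tag{8}$$

Choose $b_0$ as before, with $b_0\le w$ as well. For $n$ of length $t-1$ put $B_{n0}=tb_0$ and $B_{n,L+1}=\infty$. Then $B_{n0}\le B_{n1}\le\cdots\le B_{nL}$, and $S_n\ge w\ge B_{n0}$ in every plan.

Use (3), (4) and (5) with $B_{nr}$ in place of $b_{nr}$. Equations (8) collapse to $S_n=tb_0+Y_n$. Since $S_{nl}-S_n=x_{nl}$, these are equivalent to

$$\begin{aligned}
x_\emptyset+w-b_0&=Y_\emptyset,\\
x_{nl}-b_0&=Y_{nl}-Y_n,\qquad nl\text{ open}.
\end{aligned} \tag{9}$$

The result is program (14) of Ref. 1, up to a constant in the objective. (In the bound printed there for the first $y$-variable, each summand $b'_{tl}$ from an earlier period should be read as $b_{tl}-b_0$.)

**Proposition 5**

With back orders, Propositions 1–4 hold with (9) in place of (6) and with every $D_n=0$. Thus only assumption 1 is needed, and the strict case is that in which every $A_n>0$.

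**Proof**

In Proposition 1 no equation needs restoring, because $u_n$ and $v_n$ enter (8) only through their difference. In Proposition 2 take $s=S_n$. In Proposition 3, when the extensions of $n$ are open, let every arc $y_n(r)$ end at the last node of the path $x_{n1},\dots,x_{nL}$. Its cycle then returns through the whole path, so $x_{nl}$ carries $Y_{nl}-Y_n$, as (9) requires. The proof of Proposition 4 is unchanged. ∎

For the unreduced system (8), a short route to integrality is already known. Listing the histories in depth-first order puts the ones in each order column in consecutive rows. Taghavi and Huang [8] use this argument for a capacity expansion model with constraints of the same form.

Our proof also covers back orders with a fixed delivery lag of $\lambda<k$ periods. Orders are then placed only in the first $k-\lambda$ periods, and the shortages of the first $\lambda$ periods are constants. Equation (8) holds with its right side ranging over the extensions of $n$ by $\lambda+1$ periods. Sort these by total demand and use them in (3)–(5), lowering $b_0$ if necessary. This changes the number, bounds and costs of the parallel arcs $y_n(r)$, while (9) keeps its form. Ref. 1 mentions lags without formulating a model, and we make no claim about lags when back orders are excluded.

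## Summary

Under assumptions 1 and 2, or assumption 1 alone when back orders are allowed, we have proved El Agizy's reduction, its network representation, and the existence of integer optimal policies for integer data. The reduction follows from one cancellation step and two inclusions. The network follows from one spanning tree, which serves both models; only the endpoints of the other arcs differ. The proofs do not require independent demands, equal numbers of outcomes, or costs that are independent of demand.

## Appendix

As an illustration, consider the three-period example of Ref. 1, which has three, three and four outcomes in successive periods. Name the head of $x_n$ by the history $n$, and call the remaining node $*$. The construction of Proposition 3 begins with the arc $*\to\emptyset$ and continues as follows.

| $n$ | Path $x_{n1},x_{n2},x_{n3}$ | Heads of $y_n(1),\dots,y_n(4)$, all leaving node $n$ |
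|---|---|---|
| $\emptyset$ | $*\to1\to2\to3$ | $*,\ 1,\ 2,\ 3$ |
| $1$ | $*\to11\to12\to13$ | $*,\ 11,\ 12,\ 13$ |
| $2$ | $1\to21\to22\to23$ | $1,\ 21,\ 22,\ 23$ |
| $3$ | $2\to31\to32\to33$ | $2,\ 31,\ 32,\ 33$ |

For each history $n$ of length two, the five arcs $y_n(r)$ run opposite to $x_n$. The incidence matrix of this graph, with $+1$ at heads, $-1$ at tails and the row of $*$ deleted, is Table 2 of Ref. 1.
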